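# The Computational Price Of Learning To Learn Around A Common Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-learn (LTL) around a common mean uses past tasks to choose the centre of a regularizer. For the square loss, Denevi, Ciliberto, Stamos and Pontil showed that this is a Least Squares problem. The best mean can then be matched efficiently, with a fixed number of points per task. In this work, we show that no other even convex regression loss, and no monotone convex classification loss, has this property, assuming that local pseudorandom generators with polynomial stretch exist. The lower bounds apply to every polynomial-time meta-learner, whatever predictor it uses. They hold for noiseless linear tasks and for every sample size, including one. We also determine how much additional data makes up for limited computation. Consider the best mean for $n$ points and regularization parameter $\lambda$, and an efficient meta-learner using $N\ge n$ points. For the hinge loss, the optimal excess transfer risk is of order $\sqrt{\min\{n,1/\lambda\}/N}$, up to logarithms. For the logistic loss and polynomially small $\lambda$, it is of order $n/N$, again up to logarithms. Without a time limit, the excess can be made arbitrarily small already at $N=n$.

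## 1 Introduction

In learning-to-learn (LTL), tasks are sampled from an environment, and the goal is to select an algorithm with small *transfer risk*, that is, small expected error on a new task [4]. One of the simplest families of algorithms fits a linear model while penalizing its distance from a vector $h$ shared by all tasks.

Denevi et al. [8] proposed to minimize the transfer risk of this family directly. For the square loss, the fitted model is affine in $h$ and the transfer risk is convex. They obtained an online method whose excess risk, in a specific class of environments, vanishes as the number of tasks grows with the sample size fixed. For general convex losses, the known efficient methods either optimize a surrogate, leaving a term that more tasks do not reduce [7, 14], or reach only a stationary point [10, 19]. Is this a weakness of the methods, or a property of the problem?

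We show that it is a property of the problem. Our first contribution is a dichotomy. Under a standard cryptographic assumption, an even convex regression loss admits efficient and consistent LTL if and only if it is a multiple of the square loss. Every monotone convex classification loss is hard as well. In classification, the best mean may have risk $e^{-\Omega(n)}$ while an efficient meta-learner has risk $\Omega(1/n)$.

Our second contribution is to determine the size of the obstruction for the most common losses. The table gives the smallest excess risk attainable with $N\ge n$ points from the new task, relative to the best mean for $n$ points. Logarithms are omitted, and the parameter ranges are given in Sec. 4.

| Loss | Unlimited time | Polynomial time |
|---|---|---|
| Square | $0$ | $0$ |
| Logistic, polynomially small $\lambda$ | $0$ | $n/N$ |
| Hinge | $0$ | $\sqrt{\min\{n,1/\lambda\}/N}$ |

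**Paper organization.** Sec. 2 defines the problem. Sec. 3 gives an efficient meta-algorithm that uses extra points. Sec. 4 states the lower bounds, and Sec. 5 discusses what remains open. Complete proofs are in the appendix.

**Previous work.** The statistical theory of the square loss was developed further in [2, 15]. General bilevel programs are NP-hard [13], but we are not aware of an earlier computational lower bound for learning the mean of a regularized linear method with a convex loss. The closest hardness results concern supervised learning. Our use of local generators follows Daniely and Vardi [6], and agnostically learning a single neuron is shown to be hard in [9]. These results do not apply directly, because training and test points of a task have the same law. The points that create the nonlinearity are therefore scored too, and an unrestricted learner could recover its deficit on them. A trade-off between data and computation for a single task appears in [5]. Our upper bounds combine the splitting of [8] with random landmarks [3] and, for the logistic loss, Bayesian aggregation [11].

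## 2 Learning-to-Learn Problem

Inputs lie in the unit ball of $\mathbb R^d$. We write $\phi'$ for the right derivative of a convex function $\phi:\mathbb R\to\mathbb R$, and $C$ for absolute constants. We consider two classes of losses.

- **Regression losses.** Here $y\in[-Y,Y]$ and $\ell(u,y)=\phi(u-y)$, where $\phi$ is convex, even, not identically zero, and $\phi(0)=0$. Examples are $|u|^p$ for $p\ge1$, the Huber loss and the $\epsilon$-insensitive loss.
- **Classification losses.** Here $y\in\{\pm1\}$ and $\ell(u,y)=\phi(yu)$, where $\phi$ is convex, nonincreasing, and $\phi(0)>0=\inf\phi$. Examples are the hinge loss $(1-u)_+$, the logistic loss $\log(1+e^{-u})$ and the exponential loss.

### 2.1 The Family of Learning Algorithms and its Transfer Risk

A task $\mu$ is a distribution of pairs $(x,y)$, and an environment $\rho$ is a distribution of tasks. Given a dataset $Z_n=(x_i,y_i)_{i=1}^n$, a parameter $\lambda>0$ and a mean $h$, the inner algorithm returns

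$$w_h(Z_n)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle,y_i)+\frac\lambda2\|w-h\|^2. \tag{1}$$

For $\phi(u)=u^2/2$, this is the family of [8]. The transfer risk and our benchmark are

$$\mathcal E_n(h)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{Z_n\sim\mu^n}\,\mathbb E_{(x,y)\sim\mu}\,\ell(\langle w_h(Z_n),x\rangle,y),\qquad \mathcal E_n^*=\min_{\|h\|\le d}\mathcal E_n(h).$$

The radius $d$ is chosen only to have a single size parameter.

### 2.2 Efficient Meta-Learners

A *meta-learner* $\mathsf M$ is a randomized algorithm. It first draws tasks from $\rho$, and as many points as it likes from each. It then receives $N$ labelled points and a test input from a new task, and outputs a real prediction. Its expected loss is denoted by $\mathcal R_N(\mathsf M)$. It need not use Eq. (1), or a linear predictor.

For an integer $s$, we say that $\mathsf M$ has *exponent* $s$ if its total running time is $O(d^s)$. Real numbers are read bit by bit. The implied constant may depend arbitrarily on the loss, on $Y,n,N,\lambda$ and on the desired accuracy. The smallest excess risk available to such learners is

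$$\mathrm{Gap}_s(n,N,\lambda)=\inf_{\mathsf M\text{ of exponent }s}\ \limsup_{d\to\infty}\ \sup_\rho\ \big[\mathcal R_N(\mathsf M)-\mathcal E_n^*\big]. \tag{2}$$

Suppose that a method reaches excess risk $\varepsilon$ with $N=n$, in time polynomial in $d,n,Y,1/\lambda,1/\varepsilon$. Then a single $s$ satisfies $\mathrm{Gap}_s(n,n,\lambda)\le0$ for all parameter values. This is what our lower bounds rule out. We first record two positive facts, the second of which is essentially in [8].

**Proposition 1** (Two Easy Cases). *Fix the loss and $Y,n,\lambda$, and let $N=n$.*

*i) Without a time limit, $O(d\log d)$ tasks suffice for any fixed excess risk $\varepsilon>0$, in every environment.*

*ii) For $\phi(u)=cu^2$, we have $\mathrm{Gap}_6(n,n,\lambda)=0$.*

### 2.3 The Cryptographic Assumption

**Assumption 1** (Local Pseudorandom Generators). *For every integer $p$, there are an integer $k$ and maps $G:\{0,1\}^D\to\{\pm1\}^{D^p}$, one for each $D$, with the following properties. Each output depends on at most $k$ input bits. No polynomial-size circuit family distinguishes the image of a uniform input from a uniform string with advantage more than $o(1)$.*

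The assumption follows, by composition, from one generator of constant locality and output length $D^{1+\delta}$, for some $\delta>0$. The usual candidate is Goldreich's construction [12]; see the survey [1].

## 3 A Splitting Meta-Algorithm with Extra Points

In this section the loss is hinge or logistic. Both are 1-Lipschitz, so the optimality conditions of Eq. (1) give

$$w_h(Z_n)=h+\frac1{\lambda n}\sum_{i=1}^n t_ix_i,\qquad |t_i|\le1. \tag{3}$$

The coefficients depend on $h$ in a nonlinear way. We restore convexity by fitting them afresh on additional points.

### 3.1 The Splitting Step

Let $r=\min\{n,\lceil1/\lambda\rceil\}$ for the hinge loss and $r=n$ for the logistic loss, and assume $N\ge2r$. The first $r$ inputs of a dataset $Z_N$ define the corrections

$$v_t=\frac1{\lambda r}\sum_{i=1}^r t_ix_i,\qquad t\in[-1,1]^r.$$

Let $\hat L$ be the average loss on the other $N'=N-r$ points.

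For the hinge loss, put $R=0$ if $r=n$ and $R=\sqrt r\,(1+2\sqrt{\log N})$ otherwise. Let $K$ be the set of vectors within distance $R$ of some $v_t$, and define

$$F(h,Z_N)=\min_{v\in K}\hat L(h+v). \tag{4}$$

The prediction is $\langle h+\hat v,x\rangle$ clipped to $[-1,1]$, where $\hat v$ is a minimizer.

For the logistic loss, give $t$ the uniform prior and define

$$F(h,Z_N)=-\frac1{N'}\log\mathbb E_t\exp\big(-N'\hat L(h+v_t)\big). \tag{5}$$

To predict, draw $j$ uniformly from $\{0,\dots,N'-1\}$. Update the prior with the first $j$ of the $N'$ points, and return the predictive log-odds.

### 3.2 The Stochastic Step

In both cases $F$ is convex and 1-Lipschitz in $h$, so its expectation can be minimized online.

---
**Algorithm 1**

**Initialization** $h^{(1)}=0$

**For** $j=1$ to $T$: receive $Z_N^{(j)}$, compute $g^{(j)}\in\partial F(h^{(j)},Z_N^{(j)})$, and let $h^{(j+1)}$ be the projection of $h^{(j)}-(d/\sqrt T)\,g^{(j)}$ on the ball of radius $d$

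**Return** the predictor of Sec. 3.1 with $\bar h=\frac1T\sum_{j=1}^Th^{(j)}$

---

**Proposition 2** (Upper Bounds). *In every environment, Alg. 1 satisfies $\mathcal R_N\le\mathcal E_n^*+d/\sqrt T+\varepsilon_N$, where*

$$\varepsilon_N=C\sqrt{\frac{r\log N}{N}}\quad\text{(hinge)},\qquad \varepsilon_N=\frac{Cn\log(2+N/\lambda)}{N}\quad\text{(logistic)}.$$

*Consequently, $\mathrm{Gap}_6(n,N,\lambda)\le\varepsilon_N$.*

For $N<2r$, predicting zero already has excess risk at most one.

## 4 Computational Analysis

All results of this section are under Asm. 1. Together with Prop. 1, the first one shows that the square loss is the only tractable regression loss.

**Theorem 3** (Only the Square Loss). *Let the regression loss $\phi$ not be a multiple of $u^2$. For all $s,n\ge1$, there are $Y$ and $\lambda_0>0$ such that*

$$\mathrm{Gap}_s(n,n,\lambda)\ge1\qquad\text{for all }\lambda\le\lambda_0.$$

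*This holds even if every task is noiseless and linear, that is, $y=\langle w_\mu,x\rangle$.*

**Theorem 4** (Classification). *For every classification loss and every $s$, there is $c>0$ with the following property. For all $N\ge n\ge1$, there is $\lambda_0>0$ such that, for all $\lambda\le\lambda_0$:*

*i) $\mathrm{Gap}_s(n,N,\lambda)\ge cn/N$.*

*ii) For every $\mathsf M$ of exponent $s$, there are environments of arbitrarily large dimension in which*

$$\mathcal E_n^*\le\frac{\phi(0)}N\,e^{-cn}\qquad\text{and}\qquad\mathcal R_N(\mathsf M)\ge\frac{\phi(0)}{5N}.$$

*Both statements hold with linearly separable tasks. For the logistic loss, i) holds with $\lambda_0=cN^{-3}$.*

**Theorem 5** (Hinge Loss). *For every $s$, there is $c>0$ with the following property. Let $N\ge n$ and $r_0=\min\{1/\lambda,\ n/\log(eN/n)\}$. If $r_0\ge1/c$, then for the hinge loss*

$$\mathrm{Gap}_s(n,N,\lambda)\ge c\sqrt{r_0/N}.$$

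We outline the common argument. The details are in App. C–F.

**Proof sketch.** A good mean stores the secret input of the generator. A task contains *gates* and *queries*. Under the mean, the score of a gate is an affine function of $k$ secret bits. Training on the gate moves the model by a nonlinear function of that score. A query reads this movement, and its label is given by an output of the generator. The inner algorithm thus predicts the label better than chance, while an efficient learner cannot. It remains to make the loss paid on the gates smaller than the gain on the queries, which needs a different construction for each theorem. ∎

**Remark 1** (Tightness). *For each fixed $s\ge6$, Thm. 5 matches Prop. 2 up to logarithms, jointly in $n$, $N$ and $\lambda$. At $N=n$ the gap is of order $\min\{1,(\lambda n)^{-1/2}\}$, so it is a constant for $\lambda=1/n$. For this $\lambda$, coming within $\varepsilon$ of the best mean efficiently takes about $n/\varepsilon^2$ points. For the logistic loss at $\lambda=cN^{-3}$, Thm. 4 matches Prop. 2 up to a factor $\log N$.*

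## 5 Conclusion and Future Work

The statistical guarantee of LTL with a fixed sample size extends to all the losses considered here. Its computational counterpart holds only for the square loss. For the hinge and logistic losses, the remaining error decreases with more points from the new task, at rates that we determined up to logarithms.

The lower bounds are conditional, and their constants depend on the exponent of the learner. Thm. 3 uses a large label range and a small $\lambda$, and it does not cover asymmetric losses. Two natural open problems are to find, for each smooth loss, the value of $\lambda$ at which hardness begins, and to decide whether hardness persists for Gaussian inputs.

# Appendix

App. A collects three lemmas and App. B proves the upper bounds. App. C gives a general reduction, which is applied in App. D–F.

## A Auxiliary Results

**Lemma 6.** *Let $J_0$ be $\lambda$-strongly convex with minimizer $w_0$, and let $w$ minimize $J_0+J_1$. Then, for every $w'$,*

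$$\tfrac\lambda2\|w-w_0\|^2+J_1(w)\le J_0(w')-J_0(w_0)+J_1(w').$$

**Proof.** Combine $J_0(w)\ge J_0(w_0)+\frac\lambda2\|w-w_0\|^2$ with the optimality of $w$. ∎

The next lemma is a finite form of the argument in [16].

**Lemma 7.** *Let $g:\mathbb R\to\mathbb R$ be Lipschitz and not affine. The functions $g\circ f$, with $f$ affine on $\mathbb R^k$, span all real functions on $\{0,1\}^k$.*

**Proof.** Suppose that $\sum_vc_v\,g(f(v))=0$ for every affine $f$. The numbers $U_v=\sum_i2^{i-1}v_i$ are distinct, and $\sum_vc_v\,g(aU_v+t)=0$ for all $a,t$. The same identity holds for a smooth mollification $\tilde g$, which we take close enough to $g$ to be non-affine. Being Lipschitz, $\tilde g$ is not a polynomial, so none of its derivatives vanishes identically. Differentiating $j$ times at $a=0$ gives $\sum_vc_vU_v^j=0$ for all $j\ge0$. The Vandermonde matrix is invertible, so every $c_v$ is zero. ∎

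The last lemma adapts Borel's growth lemma.

**Lemma 8.** *Let $\phi$ be a regression loss and $A,L>0$. There are $\zeta>0$ and $Y>\zeta A$ such that*

$$\phi(Y-\zeta t)\le\phi(Y)-Lt+L/2\qquad\text{for all }|t|\le A.$$

**Proof.** Choose $u_0>0$ with $\phi'(u_0)>0$, and set $u_{i+1}=u_i+2AL/\phi'(u_i)$. Suppose that $\phi'(u_{i+1})>(1+\frac1{2A})\phi'(u_i)$ for all $i$. Then $u_i$ converges while $\phi'(u_i)\to\infty$, which is impossible. Hence, for some $i$ and $S=\phi'(u_i)$, all slopes on $[u_i,u_{i+1}]$ lie in $[S,(1+\frac1{2A})S]$. Let $Y$ be the midpoint of this interval and $\zeta=L/S$. Then $\phi(Y-\zeta t)-\phi(Y)\le-Lt+L|t|/(2A)$. ∎

## B Proofs of Results in Sec. 2 and Sec. 3

**Proof of Prop. 1.** i) Clip predictions to $[-U,U]$. In regression, $U=Y$ does not increase the loss. In classification, a large $U$ increases it by at most $\phi(U)\le\varepsilon/3$. The clipped loss is bounded and Lipschitz. The map $h\mapsto w_h$ is proximal, hence 1-Lipschitz. So a net of the ball with $e^{O(d\log d)}$ elements loses at most another $\varepsilon/3$. Evaluate each element on each task by training on $n$ points and testing on one more, and select the best. By Hoeffding's inequality and a union bound, $O(d\log d)$ tasks suffice.

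ii) We have $w_h=Qh+w_0$, where $Q$ and $w_0$ depend only on $Z_n$, the operator norm of $Q$ is at most one, and $\|w_0\|=O(1)$. The loss on a held-out point is therefore convex in $h$, with gradient $O(d)$ on the ball. Projected stochastic gradient descent has excess risk $O(d^2/\sqrt T)$. A step takes $O(d)$ arithmetic operations, using the $n\times n$ Gram matrix. Taking $T$ to be a large multiple of $d^4$ gives $\mathrm{Gap}_6\le0$. The environment with $(x,y)=(0,0)$ gives equality. ∎

**Proof of Prop. 2.** *Hinge loss.* By the minimax theorem,

$$F(h,Z_N)=\max_{q\in[0,1]^{N'}}\ \min_{v\in K}\ \frac1{N'}\sum_{i>r}q_i\big(1-y_i\langle h+v,x_i\rangle\big).$$

This is a maximum of affine functions of $h$ with slopes of norm at most one. Writing $\bar F=\mathbb EF$, the standard bound for projected stochastic subgradient descent gives

$$\mathbb E\bar F(\bar h)\le\min_{\|h\|\le d}\bar F(h)+d/\sqrt T. \tag{6}$$

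We claim that $\bar F(h)\le\mathcal E_n(h)+1/N$. If $r=n$, then $w_h(Z_n)-h\in K$ by Eq. (3). The other $N'$ points are independent of $Z_n$ given the task, and the claim follows.

If $r<n$, then $1/\lambda\le r$. Fix the task and let $\bar w=\mathbb E_{Z_n}w_h(Z_n)$. By convexity, the risk of $\bar w$ is at most the expected risk of $w_h$. Taking conditional expectations in Eq. (3) gives

$$\bar w-h=\lambda^{-1}\mathbb E[t(x,y)\,x]$$

for a function $t$ bounded by one. Replace this expectation by the average over the first $r$ points. By McDiarmid's inequality, the resulting error is at most $(1+2\sqrt{\log N})/(\lambda\sqrt r)\le R$ with probability at least $1-N^{-2}$. On that event, $\bar w-h\in K$. Otherwise we use $v=0$, at an extra cost of at most $\|\bar w-h\|\le r\le N$. This proves the claim.

The loss of a clipped prediction is $\min\{\ell,2\}\le\ell$. It remains to bound the expected uniform deviation of this truncated loss over $v\in K$, given $h$, the task and the first $r$ points.

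- If $r=n$, the class is a bounded monotone transform of an affine space of functions of dimension at most $n$. It is VC-subgraph of index $O(n)$, so the deviation is at most $C\sqrt{n/N'}$ [20, Thms. 2.6.7 and 2.14.1].
- If $r<n$, a grid of at most $(3rN)^r$ values of $t$ approximates every $v_t$ within $1/N$. For one grid point, symmetrization and contraction bound the expected deviation over the ball of radius $R$ by $2R/\sqrt{N'}$. That supremum has bounded differences $2/N'$. Maximizing over the grid adds at most $C\sqrt{r\log N/N'}$.

Together with Eq. (6), this gives the bound.

*Logistic loss.* Marginals of log-concave functions are log-concave [18], so $F$ is convex. Its gradient is a posterior mean of vectors of norm at most one, and Eq. (6) holds again. By the chain rule for the marginal likelihood, the predictor has expected loss exactly $\bar F(h)$.

Let $t^*$ be the coefficients in Eq. (3), and let $\theta=\lambda/(\lambda+N')$. The cube $(1-\theta)t^*+\theta[-1,1]^n$ has prior mass $\theta^n$, and on it $\|v_t-v_{t^*}\|\le2\theta/\lambda\le2/N'$. Restricting the integral in Eq. (5) to this cube gives

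$$\bar F(h)\le\mathcal E_n(h)+\frac{2+n\log(1+N'/\lambda)}{N'}.$$

*Running time.* Once the inner products are computed, a step works in dimension at most $N$. For the hinge loss it solves a convex program, and an $\eta$-optimal $q$ adds only $\eta$ to Eq. (6). For the logistic loss, one posterior sample gives a stochastic gradient, and prediction needs a ratio of log-concave integrals. Both take polynomial time, with polylogarithmic dependence on the inverse total variation error of the sample [17]. We take that error to be $d^{-2}$, and $T$ to be a large multiple of $d^2$. The total time is within $O(d^6)$. ∎

## C The Reduction

Fix $s$, and let $k$ be given by Asm. 1 for $p=s+1$. Write the outputs of the generator as $G_j(\xi)=P_j(\xi_{S_j})$, where $S_j$ is a $k$-tuple of distinct indices and $P_j:\{0,1\}^k\to\{\pm1\}$.

A *cell* is a finitely supported distribution of labelled points in the unit ball of $\mathbb R^{k+3}$. It depends on a predicate $P$, a sign $\sigma$, and possibly a *type* $\tau$ drawn uniformly from a finite set. We denote the last two basis vectors by $e,e'$. For $v\in\{0,1\}^k$, the *local mean* is

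$$h=H\,(v,1,0,0),$$

where $H$ is a constant. A task is the uniform mixture of $m$ cells, placed in orthogonal blocks and having independent types. The objective in Eq. (1) then separates over the blocks.

**Lemma 20** is not needed elsewhere in this form, so we state the reduction once for all three theorems, as follows.

**Lemma 9** (Reduction). *Suppose that the cells satisfy the following, for some constants $R_1,R_0,B$.*

*a) For all $(P_i,v_i)_{i\le m}$, with signs $\sigma_i=P_i(v_i)$, the algorithm in Eq. (1) with the corresponding local means has risk at most $R_1$, on average over the types and the training set.*

*b) For all $(P_i,\tau_i)_{i\le m}$, with independent uniform signs, every prediction rule using $N$ points has $\mathbb E\min\{\ell,B\}\ge R_0$.*

*Then, for every $\mathsf M$ of exponent $s$ and every $\varepsilon>0$, there are environments of such tasks, of arbitrarily large dimension, with $\mathcal E_n^*\le R_1$ and $\mathcal R_N(\mathsf M)\ge R_0-\varepsilon$. In particular, $\mathrm{Gap}_s\ge R_0-R_1$.*

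**Proof.** Let $d=m(D+3)$. Each string $z\in\{\pm1\}^{D^p}$ defines an environment $\rho_z$ as follows. For each of the $m$ blocks, draw a uniform index $j$ and a type. Use the cell with predicate $P_j$ and sign $z_j$. Place its first $k$ coordinates at the positions $S_j$ of the block, and the other three at the end.

If $z=G(\xi)$, let $h$ consist of $m$ copies of $H(\xi,1,0,0)$. Then $\|h\|\le H\sqrt d\le d$ for large $D$, and a) gives $\mathcal E_n^*\le R_1$.

Suppose instead that $z$ is uniform. The past tasks drawn by $\mathsf M$ involve $O(D^s)$ indices. With probability $1-O(1/D)$, the indices of the new task are distinct and differ from all of those. Conditionally on this event, on the indices and types, and on the past tasks, the new signs are independent and uniform. By b), the expected truncated loss is at least $R_0-o(1)$.

Now consider the test which, given $z$, simulates $\mathsf M$ on $\rho_z$ and accepts with probability $\min\{\ell,B\}/B$. For each of the finitely many labels, this function of the prediction is uniformly within $\varepsilon/(4B)$ of a fixed step function, which the test uses instead. The description of $G$ and polynomially many bits of the constants of the cells can be wired into a circuit. The test thus has polynomial size.

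By Asm. 1, the expected truncated loss under $z=G(\xi)$, with $\xi$ uniform, is at least $R_0-\varepsilon/2-o(1)$. For large $D$, some $\xi$ therefore gives $\mathcal R_N(\mathsf M)\ge R_0-\varepsilon$. ∎

**Gates.** Consider finitely many affine functions $f_\tau(v)=\langle\theta_\tau,v\rangle+t_\tau$ and a scale $\varsigma\in(0,1]$. Choose $\vartheta>0$ with $\vartheta\|(\theta_\tau,t_\tau)\|\le1/2$ for all $\tau$, and put

$$a_\tau=\varsigma\,(\vartheta\theta_\tau,\ \vartheta t_\tau,\ \alpha_\tau,\ 0),\qquad H=1/(\varsigma\vartheta),$$

where $\alpha_\tau\in[1/2,1]$ makes $\|a_\tau\|=\varsigma$. Then $\langle h,a_\tau\rangle=f_\tau(v)$ for the local mean $h$. We call $a_\tau$ the gate for $f_\tau$ at scale $\varsigma$. It does not depend on $v$.

## D Proof of Thm. 3

*The nonlinearity.* For an integer $j\ge0$, define

$$g_j(u)=\operatorname*{argmin}_{t\in\mathbb R}\ j\,\phi(u+t)+t^2/2.$$

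The function $g_j$ is odd and 1-Lipschitz, and $u+g_j(u)$ lies between $0$ and $u$. In particular, $|g_j(u)|\le|u|$.

If $g_1$ were affine, then $u+g_1(u)=\theta u$ for some $\theta$, and $(1-\theta)u\in\partial\phi(\theta u)$ for all $u$. Since $\partial\phi(0)$ is bounded, $\theta\ne0$, and $\phi$ would be a multiple of $u^2$. So $g_1$ is not affine.

Let $\bar g=\mathbb Eg_j$ with $j\sim\mathrm{Bin}(n,q)$. As $q\to0$, we have $\bar g/(nq)\to g_1$ pointwise. Fix $q\in(0,1)$ for which $\bar g$ is not affine. By Lemma 7, there are $2^k$ affine functions $f_\tau$ and coefficients $c_{P,\tau}$ such that, for every predicate $P$,

$$P(v)=\mathbb E_\tau\big[c_{P,\tau}\,\bar g(f_\tau(v))\big]\qquad\text{for all }v\in\{0,1\}^k. \tag{7}$$

Let $A$ bound all the numbers $|f_\tau(v)|$ and $|c_{P,\tau}f_\tau(v)|$. Put $L=2^{n+2}(2+\phi(A+1))$, and take $\zeta,Y$ from Lemma 8. None of these choices depends on $\lambda$.

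*The cell.* Let $m=1$, and let $a_\tau$ be the gate for $f_\tau$ at scale $\varsigma=\sqrt{\lambda n}$. The query is

$$b=\frac{\zeta\varsigma\,c_{P,\tau}}{\alpha_\tau}\,e+\frac12e'.$$

The cell gives mass $1/2$ to $(b,\sigma Y)$, mass $q/2$ to $(a_\tau,0)$, and the rest to $(0,0)$. Its labels are exactly linear, with vector $2\sigma Ye'$. Choose $\lambda_0$ so that, for $\lambda\le\lambda_0$, all inputs lie in the unit ball and $4Y\varsigma\le1$.

*Condition a).* Suppose that the training set contains $j$ copies of the gate. Let $J_0$ be the objective in Eq. (1) with the terms of the query deleted, and let $w_0$ be its minimizer. Since $\|a_\tau\|^2=\lambda n$,

$$w_0=h+g_j(f_\tau(v))\,\frac{a_\tau}{\varsigma^2},\qquad \langle w_0,b\rangle=\zeta\,c_{P,\tau}\,g_j(f_\tau(v)),\qquad|\langle w_0,a_\tau\rangle|\le A.$$

The query is absent from the training set with probability $2^{-n}$. Conditionally on this, $w_h=w_0$ and $j\sim\mathrm{Bin}(n,q)$. Put $t=\sigma c_{P,\tau}\,g_j(f_\tau(v))$. Then $|t|\le A$, and Eq. (7) with $\sigma=P(v)$ gives $\mathbb Et=1$. Since $\phi$ is even, the loss on the query is $\phi(Y-\zeta t)$. By Lemma 8, its conditional expectation is at most $\phi(Y)-L/2$.

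If the query is present, apply Lemma 6 with $w'=w_0+2(\sigma Y-\langle w_0,b\rangle)\,e'$. This vector fits the query exactly, and $\|w'-w_0\|\le4Y$. As $e'$ is orthogonal to $a_\tau$ and to $w_0-h$, we obtain

$$\tfrac\lambda2\|w_h-w_0\|^2+\tfrac1n\,\phi(\langle w_h,b\rangle-\sigma Y)\le8\lambda Y^2.$$

The loss on the query is then at most $8\varsigma^2Y^2\le1$. Moreover, $|\langle w_h,a_\tau\rangle|\le A+4Y\varsigma\le A+1$.

In both cases the loss on the gate is at most $\phi(A+1)$. Hence a) holds with

$$R_1=2^{-n-1}\big(\phi(Y)-L/2\big)+1+\phi(A+1).$$

*Condition b).* Take $N=n$ and $B=2\phi(Y)$. With probability $2^{-n-1}$, the test point is the query and the training set does not contain it. The prediction $u$ is then independent of $\sigma$. Convexity and evenness give $\phi(u-Y)+\phi(u+Y)\ge2\phi(Y)$, and this remains true after truncating both terms at $B$. So b) holds with $R_0=2^{-n-1}\phi(Y)$.

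By the choice of $L$, we have $R_0-R_1=1$. Lemma 9 concludes the proof. ∎

## E Proof of Thm. 4

The number of cells $m$, the query mass $\pi\le1/2$ and a number $\eta\in(0,\phi(0))$ are chosen at the end, independently of $\lambda$. Let $M>0$ satisfy $\phi(M)=\eta$. Then $S=-\phi'(M)>0$. Choose $\delta>0$ with $\phi(M-\delta)\le2\eta$, and put $\varsigma=4M\lambda n/S$. For all sufficiently small $\lambda$,

$$\varsigma<1/4,\qquad 4M\varsigma+2\varsigma\sqrt{\phi(0)/\lambda}\le\delta. \tag{8}$$

*The cell.* For $\tau\in\{0,1\}^k$, the Hamming distance $\mathrm{dist}(v,\tau)$ is affine in $v$. Let $a_\tau$ be the gate at scale $\varsigma$ for

$$f_\tau(v)=M-4M\varsigma+\Lambda\,\mathrm{dist}(v,\tau),$$

with its $e$-coordinate multiplied by $P(\tau)$. The constant $\Lambda$ is taken large after $\lambda$ is fixed.

This cell has no type. It gives mass $(1-\pi)2^{-k}$ to each $(a_\tau,+1)$, and mass $\pi$ to $(b,\sigma)$, where $b=(e+e')/2$. The vector $h+\sigma e'$ separates it.

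*Condition a).* Consider one cell, with $\sigma=P(v)$. Let $J_0$ consist of the regularizer and the terms of the matching gate $a_v$. Its minimizer is $w_0=h+\omega a_v$ with $\omega\ge0$. If that gate is absent from the training set, then $\omega=0$ and $\langle w_0,b\rangle=0$.

If it is present, the optimality condition gives

$$\lambda n\,\omega\ge-\phi'(M-4M\varsigma+\omega\varsigma^2).$$

Suppose that $\omega<4M/\varsigma$. The right side is then at least $S$, so $\omega\ge S/(\lambda n)=4M/\varsigma$, a contradiction. Therefore $\omega\ge4M/\varsigma$ and

$$\sigma\langle w_0,b\rangle=\omega\varsigma\alpha_v/2\ge M.$$

We now restore the other terms. Since $J_0(w_0)\le J_0(h)\le\phi(0)$, we have $\|w_0-h\|\le\sqrt{2\phi(0)/\lambda}$, whatever $\Lambda$ is. The margins of the other gates at $w_0$ therefore tend to infinity with $\Lambda$, and their losses are at most some $\varepsilon_\Lambda\to0$. If the query appears $j$ times, Lemma 6 with $w'=w_0$ gives

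$$\tfrac\lambda2\|w_h-w_0\|^2+\tfrac jn\,\phi(\sigma\langle w_h,b\rangle)\le\tfrac jn\,\phi(\sigma\langle w_0,b\rangle)+\varepsilon_\Lambda.$$

For large $\Lambda$, this has two consequences.

- We have $\|w_h-w_0\|\le2\sqrt{\phi(0)/\lambda}$. By Eq. (8), every gate has margin at least $M-\delta$ and loss at most $2\eta$.
- We have $\phi(\sigma\langle w_h,b\rangle)\le\phi(\sigma\langle w_0,b\rangle)+\eta$. For $j\ge1$ this is immediate. For $j=0$ it follows from $\|w_h-w_0\|^2\le2\varepsilon_\Lambda/\lambda$, because $\phi$ is Lipschitz on $[-1,\infty)$.

So the loss on the query is at most $2\eta$ if the matching gate is present, and at most $\phi(0)+\eta$ otherwise. That gate is absent with probability at most $\exp(-2^{-k-1}n/m)$. Hence a) holds with

$$R_1=\pi\phi(0)\exp(-2^{-k-1}n/m)+2\eta.$$

*Condition b).* A given query is absent from $N$ points with probability at least $1-N\pi/m$. Its sign is then independent of the sample. Since $\phi(u)+\phi(-u)\ge2\phi(0)$, condition b) holds with $B=2\phi(0)$ and

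$$R_0=\pi\phi(0)(1-N\pi/m).$$

*Choice of parameters.* For i), take $m=n$, $\pi=2^{-k-3}n/N$ and $\eta=2^{-k-5}\pi\phi(0)$. Using $1-\exp(-2^{-k-1})\ge2^{-k-2}$, we get

$$R_0-R_1\ge2^{-k-4}\pi\phi(0)=2^{-2k-7}\phi(0)\,n/N.$$

For ii), take $m=1$, $\pi=1/(2N)$ and $2\eta=\pi\phi(0)\exp(-2^{-k-1}n)$. Then $R_0=\phi(0)/(4N)$ and $R_1=\phi(0)\exp(-2^{-k-1}n)/N$. Lemma 9 gives both claims.

For the logistic loss, $M\le\log(1/\eta)$ and $S=1-e^{-\eta}\ge\eta/2$. Since $|\phi'|\le\phi$, we may take $\delta=\log2$. In i), this gives $\varsigma=O(\lambda N\log2N)$, with a constant depending only on $k$. Thus Eq. (8) holds for $\lambda\le cN^{-3}$. ∎

## F Proof of Thm. 5

Let $m$ be an integer with $1\le m\le\min\{n,1/(8\lambda)\}$. Multiplying the inputs by $\sqrt{8m\lambda}\le1$, and dividing $h$ by the same factor, turns an instance with parameter $1/(8m)$ into one with parameter $\lambda$ and the same predictions. We may therefore assume $\lambda=1/(8m)$. Put

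$$\gamma=2^{-k}/64,\qquad\beta=8\gamma^2\sqrt{m/N}.$$

*The cell.* The type $\tau$ is uniform in $\{0,1\}^k$. Let $a$ be the gate for $\mathrm{dist}(v,\tau)$ at scale one, and let $b=\gamma P(\tau)\,e$. Each has mass $1/2$. The gate has label $+1$. The query has label $\sigma$ with probability $(1+\beta)/2$, and $-\sigma$ otherwise.

*Condition a).* Let $j_a,j_b$ count the gate and the query of one cell in the training set. Call the cell *regular* if $j_a\ge n/(4m)$ and $j_b\le n/m$. This event is independent of $\tau$. By Chernoff's bounds, it fails with probability at most $2e^{-n/(16m)}$.

Within the cell, the optimality conditions give

$$w_h=h+\omega a+\Delta,\qquad0\le\omega\le8mj_a/n,\qquad\|\Delta\|\le8m\gamma j_b/n.$$

Moreover, $\omega=0$ if $\langle w_h,a\rangle>1$, and $\omega=8mj_a/n$ if $\langle w_h,a\rangle<1$.

In a regular cell, $\|\Delta\|\le8\gamma\le1/8$. The case $\langle w_h,a\rangle<1$ would give $\omega\ge2$ and hence $\langle w_h,a\rangle>1$, so it cannot occur. The gate thus has zero loss, and

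$$\omega=\big(1-\mathrm{dist}(v,\tau)-\langle\Delta,a\rangle\big)_+,\qquad|\omega-\mathbf 1\{v=\tau\}|\le8\gamma.$$

When $v=\tau$, we have $P(\tau)=\sigma$. It follows that $|\langle w_h,b\rangle|\le1$ and

$$\sigma\langle w_h,b\rangle\ge\gamma\big(\tfrac12\mathbf 1\{v=\tau\}-16\gamma\big).$$

The average of the right side over $\tau$ is $16\gamma^2$. The expected loss on the query is $1-\beta\sigma\langle w_h,b\rangle$. Therefore a regular cell has average risk at most $1/2-8\beta\gamma^2$.

In any cell, the loss is at most $1+8m(j_a+j_b)/n$. Since $j_a+j_b\sim\mathrm{Bin}(n,1/m)$ and $m\le n$, this quantity has $L^2$ norm at most $13$. By the Cauchy–Schwarz inequality, a) holds with

$$R_1=\tfrac12-8\beta\gamma^2+19\,e^{-n/(32m)}.$$

*Condition b).* Take $B=2$. The truncated hinge loss equals $1-y\tilde u$, where $\tilde u$ is the prediction clipped to $[-1,1]$. Its expectation on a query is $1-\beta\,\mathbb E[\sigma\tilde u]$.

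Fix the signs of the other cells. The Kullback–Leibler divergence between the laws of the $N$ points for $\sigma=1$ and $\sigma=-1$ is

$$\frac N{2m}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}{2m}.$$

Pinsker's inequality gives $\mathbb E[\sigma\tilde u]\le\beta\sqrt{N/m}=8\gamma^2$. The queries have total mass $1/2$, so b) holds with $R_0=1/2-4\beta\gamma^2$.

*Choice of $m$.* By Lemma 9,

$$\mathrm{Gap}_s\ge32\gamma^4\sqrt{m/N}-19\,e^{-n/(32m)}. \tag{9}$$

Take $m=\lfloor c_1r_0\rfloor$, where $c_1\le1/32$ depends only on $k$. For $r_0\ge1/c_1$, this choice is admissible and $m\ge c_1r_0/2$. Put $x=n/m$, so that $x\ge\log(eN/n)/c_1$. Then $e^{-x/64}\le\sqrt{n/N}$. If $c_1$ is small enough, we also have $19\,e^{-x/64}\le16\gamma^4/\sqrt x$. Multiplying these inequalities bounds the last term of Eq. (9) by $16\gamma^4\sqrt{m/N}$. Hence

$$\mathrm{Gap}_s\ge16\gamma^4\sqrt{m/N}\ge c\sqrt{r_0/N}.\qquad∎$$
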